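\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{On norms that decide consistency of distance tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Cram\'er--von Mises, $\chi^2$, kernel and quadratic tests, a sequence of alternatives is consistent exactly when its normalized distance from the hypothesis, in the norm defining the test, stays away from zero. These norms are all Hilbertian. We ask which other norms have this property. For a fixed Gaussian noise, and for tests based on the empirical distribution function, the threshold of uniform consistency equals the critical value times a geometric index of the norm. The index vanishes for all equivalent norms iff the space contains no copy of $c_0$. If the noise may vary with the sample size, the property forces every $k$-dimensional subspace to lie within Banach--Mazur distance $C(\log k)^C$ of Euclidean space. A power of the logarithm is unavoidable: for each $\lambda>0$ we construct a norm that has the property and has subspaces at distance at least $c(\log k)^\lambda$.
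\end{abstract}

\section{Introduction}

Many nonparametric tests estimate the unknown function and reject when some norm of the deviation from the hypothesis is large. This is the distance method. Ermakov \cite{er18,er20a} studied it for Cram\'er--von Mises tests, $\chi^2$-tests with a growing number of cells, kernel tests and quadratic tests. His descriptions of maxisets and of consistent sequences rest on a property common to the four families (Theorems 4.3, 6.2, 7.1 and A.1 in \cite{er18}). Consistency of a sequence of alternatives is decided by its distance from the hypothesis in the norm of the test, and its direction is irrelevant.

In all four cases the norm is Hilbertian. We examine how far this is necessary. There are two settings. For the Cram\'er--von Mises test the normalized estimation error has a fixed limit, the Brownian bridge. For the other tests its covariance changes with the sample size, through the bandwidth, the weights or the number of cells.

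\medskip
{\it Suppose the noise is fixed. How far from the hypothesis must the alternatives be for a distance test to be uniformly consistent?}
\medskip

We attach to each Banach space $E$ an index $q(E)\in[0,1]$, defined by the norm alone. For every level and every Gaussian noise with full support, the answer is $q(E)$ times the critical value (Theorem \ref{t31}). Thus the property of the Cram\'er--von Mises test holds iff $q(E)=0$. This is so for all equivalent norms iff $E$ contains no copy of $c_0$ (Theorem \ref{t32}).

The same formula holds for norms of the empirical distribution function (Theorem \ref{t41}). The index is $0$ for $\mathbb L_p$-norms, $1\le p<\infty$, and for the Kuiper norm. It is $1$ for the Kolmogorov norm, and all intermediate values occur.

For a single shift, strictness in Anderson's inequality \cite{an} was studied in \cite{lrz}. Our question concerns uniformity over a noncompact set of shifts. The bias of the Kolmogorov test goes back to Massey \cite{ma}. Ermakov \cite{er20b} proved its uniform consistency for deviations located in a fixed interior interval, and for unrestricted deviations at sufficiently large levels. The index $q(E)$ is a quantitative form of almost squareness \cite{all,osz}, whose connection with $c_0$ is known \cite{all,blr}.

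\medskip
{\it Suppose the noise may vary with the sample size. Must a norm that decides consistency be Hilbertian?}
\medskip

Our main result is that it must be nearly so. We assume only that, at one level, each sequence of Gaussian noises has a critical radius: much shorter signals are missed and much longer ones are detected. We prove (Theorem \ref{t51}) that then

\smallskip
{\it every $k$-dimensional subspace is Euclidean up to a factor $C(\log k)^C$.}
\smallskip

\noindent If the assumption also holds for sums of squared norms over a growing number of cells, the space is isomorphic to a Hilbert space (Theorem \ref{t52}).

The closest result we know is due to Kock and Preinerstorfer \cite{kp}. For white noise in growing dimension they described the alternatives detected by the $\ell_p$-norm test, and found that for $p\ne2$ the $\ell_p$-norm of the signal does not determine them. Theorem \ref{t51} applies to arbitrary norms. In particular, no renorming of $\ell_p$ or $\mathbb L_p$, $p\neq 2$, gives a critical radius for all noises.

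\medskip
{\it Can the logarithm be removed?}
\medskip

It cannot. For each $\lambda>0$ we construct a norm with $k$-dimensional subspaces at distance at least $c(\log k)^\lambda$ from Euclidean space which decides consistency exactly as a Hilbert norm does, for all Gaussian noises and all levels (Theorems \ref{t61} and \ref{t62}). Dimension-free bounds for Gaussian measures of shifted balls in Hilbert space were obtained in \cite{gnsu}. Our proof has to work without a spectral decomposition of the statistic.

Section \ref{s2} contains the definitions. Sections \ref{s3} and \ref{s4} answer the first question, and Sections \ref{s5} and \ref{s6} answer the second and the third. The proofs are collected in the Appendix.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the space and the level, but not on the noise. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$. The letter $g$ denotes a standard Gaussian vector with coordinates $g_i$. For a $k$-dimensional normed space $V$, the Banach--Mazur distance $d(V,\ell_2^k)$ is the infimum of $\|S\|\,\|S^{-1}\|$ over isomorphisms $S:V\to\ell_2^k$.

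\section{Main definitions}\label{s2}

\subsection{Distance tests and consistency}

Let $(E,\|\cdot\|)$ be a real separable Banach space. A {\sl noise} is a nonzero centered Gaussian vector $\xi$ in $E$. We observe $Y=h+\xi$ and test $\mathbb H_0:h=0$. For $0<\alpha<1$ define $x_\alpha=x_\alpha(\xi)$ by $\Pb(\|\xi\|\ge x_\alpha)=\alpha$. The {\sl distance test} rejects when $\|Y\|\ge x_\alpha$. Its type II error probability is
$$
\beta_\alpha(\xi,h)=\Pb(\|\xi+h\|<x_\alpha).
$$
Anderson's inequality gives $\beta_\alpha(\xi,h)\le1-\alpha$.

Let $\xi_n$ be a sequence of noises. Following \cite{er18,er20b}, we call alternatives $h_n$ {\sl $\alpha$-consistent} if $\limsup_n\beta_\alpha(\xi_n,h_n)<1-\alpha$. We call them {\sl $\alpha$-inconsistent} if $\beta_\alpha(\xi_n,h_n)\to1-\alpha$. Sets $\Psi_n\subset E$ are {\sl uniformly $\alpha$-consistent} if
$$
\limsup_{n\to\infty}\ \sup_{h\in\Psi_n}\beta_\alpha(\xi_n,h)<1-\alpha .
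$$

For example, in the sequence model $y_j=\theta_j+n^{-1/2}g_j$, the statistic $\sum_j\kappa_{nj}^2y_j^2$ corresponds to $E=\ell_2$, $h_n=(\kappa_{nj}\theta_j)_j$ and $\xi_n=n^{-1/2}(\kappa_{nj}g_j)_j$. For a kernel estimator in white noise, $h_n$ is its mean and $\xi_n$ is its random part.

\subsection{Regular norms}

Consider the following statements about noises $\xi_n$ and numbers $\rho_n>0$.

\smallskip
{\bf R1.} If $\|h_n\|/\rho_n\to0$, then $h_n$ is $\alpha$-inconsistent.

{\bf R2.} If $\|h_n\|/\rho_n\to\infty$, then $\beta_\alpha(\xi_n,h_n)\to0$.

{\bf R3.} If $\liminf_n\|h_n\|/\rho_n>0$, then $h_n$ is $\alpha$-consistent.
\smallskip

The norm is {\sl $\alpha$-regular} if for every sequence of noises there are $\rho_n$ satisfying R1 and R2. It is {\sl strongly regular} if for every sequence of noises there are $\rho_n$ satisfying R1--R3 for all $\alpha\in(0,1)$. Nothing is assumed about the form of $\rho_n$.

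\subsection{The index of a norm}

We call a sequence $h_n\in E$ {\sl absorbed} if
$$
\limsup_{n\to\infty}\|y+h_n\|\le1\qquad\text{for every } y\in E \text{ with } \|y\|\le1 .
$$
Put
$$
q(E)=\sup\Bigl\{\limsup_{n\to\infty}\|h_n\|:\ h_n\text{ is absorbed}\Bigr\}.
$$
Taking $y=0$ shows that $q(E)\le1$. The unit vectors of $c_0$ are absorbed, so $q(c_0)=1$.

\section{Fixed noise}\label{s3}

Let $\xi_n=n^{-1/2}\xi$, where $\xi$ has full support in $E$. Then R1 and R2 hold for every norm with $\rho_n=n^{-1/2}$, and only R3 is in question. For $a>0$ put $\Psi_n(a)=\{h:\sqrt n\,\|h\|>a\}$.

\begin{thm}\label{t31}
The sets $\Psi_n(a)$ are uniformly $\alpha$-consistent if $a>q(E)\,x_\alpha(\xi)$. They are not uniformly $\alpha$-consistent if $a<q(E)\,x_\alpha(\xi)$.
\end{thm}

Thus R3 holds iff $q(E)=0$. If it holds for one level and one noise with full support, it holds for all of them.

\begin{thm}\label{t32}
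If $E$ has no subspace isomorphic to $c_0$, then $q(E)=0$, and R3 holds for every equivalent norm. Otherwise $E$ has an equivalent norm of index $1$.
\end{thm}

\begin{remark}
For the tests of \cite{er18}, adding an inconsistent sequence of alternatives does not change the asymptotic power. At a fixed level this fails whenever $q(E)>0$. Indeed, Theorem \ref{t31} gives an $\alpha$-inconsistent sequence with $\sqrt n\|h_n\|>\frac23q(E)x_\alpha(\xi)$, and shows that $h_n+h_n$ is $\alpha$-consistent.
\end{remark}

\section{Tests based on the empirical distribution function}\label{s4}

Let $X_1,\dots,X_n$ be i.i.d.\ with a continuous distribution function $F$ on $[0,1]$, and let $\hat F_n$ be the empirical distribution function. The hypothesis is $F=F_0$, where $F_0(t)=t$.

Let $T$ be a norm on the c\`adl\`ag functions $G$ on $[0,1]$ with $G(0)=G(1)=0$, such that $T(\hat F_n-F_0)$ is measurable. We assume the following.

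\smallskip
{\bf A1.} $T(G)\le C\|G\|_\infty$ for all $G$.

{\bf A2.} If $F_n$ are continuous distribution functions and $T(F_n-F_0)\to0$, then $F_n\to F_0$ pointwise.
\smallskip

Let $C_0$ be the subspace of continuous functions, and let $E_T$ be its completion in the norm $T$. By A1, the Brownian bridge $b$ is a noise with full support in $E_T$. Consider tests that reject when $\sqrt n\,T(\hat F_n-F_0)\ge x_n$, with type I error probability $\alpha+o(1)$. Put
$$
\Im_n(a)=\{F:\ \sqrt n\,T(F-F_0)>a,\ F\text{ is a continuous distribution function}\}.
$$
Uniform $\alpha$-consistency is defined as before, using the type II error probabilities of these tests.

\begin{thm}\label{t41}
Assume A1 and A2. The sets $\Im_n(a)$ are uniformly $\alpha$-consistent if $a>q(E_T)\,x_\alpha(b)$. They are not if $0<a<q(E_T)\,x_\alpha(b)$.
\end{thm}

The norms in the next theorem satisfy A1 and A2.

\begin{thm}\label{t42}
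{\sl i.} If $T(G)=(\int_0^1|G|^pw\,dt)^{1/p}$, where $1\le p<\infty$ and $w>0$ is integrable, then $q(E_T)=0$.

{\sl ii.} If $T(G)=\sup G-\inf G$, then $q(E_T)=0$.

{\sl iii.} If $T(G)=\|G\|_\infty+\lambda\|G\|_2$ with $\lambda\ge0$, then $q(E_T)=1/(1+\lambda)$.
\end{thm}

Statement {\sl i} includes the Cram\'er--von Mises and Wasserstein-1 tests. By {\sl ii}, the Kuiper test is uniformly consistent on $\Im_n(a)$ for all $a$ and $\alpha$, although its norm is equivalent to the Kolmogorov norm. By {\sl iii}, adding a multiple of the Cram\'er--von Mises norm to the Kolmogorov norm never achieves this.

\section{Varying noise: necessary conditions}\label{s5}

\begin{thm}\label{t51}
Let the norm of $E$ be $\alpha$-regular for some $\alpha\in(0,1)$. Then there is $C$ such that every subspace $V\subset E$ of dimension $k\ge2$ satisfies
$$
d(V,\ell_2^k)\le C(\log 2k)^C .
$$
\end{thm}

The proof uses R1 and R2 only for finite-dimensional noises and for signals lying in the support of the noise. So it suffices to assume them for statistics $\|u_ny\|$, where $y$ is the observation in the sequence model and $u_n$ has finite rank.

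Since $d(\ell_p^k,\ell_2^k)=k^{|1/p-1/2|}$, no space that contains the spaces $\ell_p^k$ uniformly for some $p\ne2$ has an equivalent $\alpha$-regular norm. This excludes $C[0,1]$, and the spaces $\mathbb L_p$ and $W^m_p$ with $p\ne2$.

The reason for the exponent $2$ is simple. Adding to the noise an independent copy multiplied by $t$ only rescales it, by $\sqrt{1+t^2}$. This identifies $\rho_n^2$ with the size of the fluctuations of $\|\xi_n\|^2$. Regularity extends the conclusion from copies of the noise to all signals, and the result is an approximate Pythagorean theorem (Lemma \ref{lpyth}).

Statistics of $\chi^2$ type add up squared deviations over many cells. If each deviation is measured in $E$, the relevant space is $\ell_2(E)$, with squared norm $\sum_l\|z_l\|^2$. Here the logarithm disappears.

\begin{thm}\label{t52}
The space $\ell_2(E)$ has an equivalent $\alpha$-regular norm iff $E$ is isomorphic to a Hilbert space.
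\end{thm}

\section{Varying noise: sufficient conditions}\label{s6}

\subsection{General setup}

For a finite-dimensional noise $\xi=ug$, where $u:\R^m\to E$ is linear, put
\begin{equation}\label{tau}
\tau^2(\xi)=\max\bigl\{\Eb\|uA^{1/2}g\|^2:\ A\text{ is positive semidefinite},\ \tr A^2\le1\bigr\}.
\end{equation}
For a general noise fix an expansion $\xi=\sum_ig_iz_i$, $z_i\in E$. Along its partial sums $\tau^2$ is nondecreasing and bounded by $\Eb\|\xi\|^2$, and we define $\tau^2(\xi)$ as the limit. Write
$$
\Delta(z,h)=\tfrac12\bigl(\|z+h\|^2+\|z-h\|^2\bigr)-\|z\|^2 .
$$
Suppose that there is a continuous seminorm $|\cdot|$ on $E$ for which the following hold.

\smallskip
{\bf B1.} $\Delta(z,h)\le C\|h\|^2$ for all $z,h$.

{\bf B2.} $\Delta(z,h)\ge c\,\|h\|^6\,(|z|+\|h\|)^{-4}$ for all $z$ and all $h\ne0$.

{\bf B3.} $\Eb|\xi|^6\le C\tau^6(\xi)$ for all finite-dimensional noises $\xi$.
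\smallskip

The point of B2 is that convexity at $z$ deteriorates only with $|z|$, which may be far smaller than $\|z\|$.

\begin{thm}\label{t61}
Assume B1--B3. Then the norm is strongly regular, with $\rho_n=\tau(\xi_n)$.
\end{thm}

Hilbert norms satisfy B1--B3 with $|\cdot|=0$. In that case $\tau^2(\xi)$ is the Hilbert--Schmidt norm of the covariance operator, which is the normalization in Theorem 4.3 of \cite{er18}.

\subsection{Strongly regular norms that are not Hilbertian}

For $t\ge1$ and $z\in\ell_6$ define the quadratic $K$-functional
$$
N_t(z)=\min\bigl\{\|y\|_2^2+t\|w\|_6^2:\ y\in\ell_2,\ w\in\ell_6,\ y+w=z\bigr\}.
$$
Fix $\lambda>0$, and put $\omega=9^{-\lambda}$ and $t_j=2^{3^j}$. Let $E_\lambda$ consist of all $z\in\ell_6$ with
\begin{equation}\label{norm}
\|z\|^2=(1-\omega)\sum_{j=0}^\infty\omega^jN_{t_j}(z)<\infty .
\end{equation}
Spaces of this kind are known in real interpolation with logarithmic weights \cite{eo}.

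\begin{thm}\label{t62}
The space $E_\lambda$ satisfies B1--B3 with $|\cdot|=\|\cdot\|_6$, so its norm is strongly regular. The span $V_k$ of the first $k$ unit vectors satisfies $d(V_k,\ell_2^k)\ge c(\log k)^\lambda$.
\end{thm}

Thus in Theorem \ref{t51} the power of the logarithm cannot be replaced by a more slowly growing function, and the exponent cannot be chosen independently of the space. This remains true for strongly regular norms.

\appendix
\section{Proof of Theorems}

\subsection{Auxiliary statements}

Throughout, $\gamma=1-\alpha$. For a centered Gaussian vector $\xi$ put
$$
L(\xi)=\Eb\|\xi\|^2,\qquad \sigma^2(\xi)=\sup\{\Eb f^2(\xi):f\in E^*,\ \|f\|\le1\}.
$$
For a noise $\xi$ define $M(\xi)$ and $s(\xi)$ by
$$
\Pb(\|\xi\|^2<M(\xi))=\gamma/2,\qquad s(\xi)=x_\alpha^2(\xi)-M(\xi),
$$
and put $M(0)=0$. For $u:\R^k\to E$ we write $L(u)=L(ug)$. Note that $\sigma(ug)=\|u\|$.

We use the following standard facts \cite{bo}. The probability $\Pb(\|\xi+h\|^2<v)$ is log-concave in $(h,v)$ and even in $h$. The distribution function of the norm of a noise is continuous and strictly increasing on $[0,\infty)$, so its quantiles are continuous under convergence in law. The quantities $L$, $\sigma$ and $M$ do not decrease when an independent centered Gaussian vector is added. In particular, $L(uB)\le\|B\|^2L(u)$ for every matrix $B$. Finally, $\mathbf{Var}\|\xi\|\le\sigma^2(\xi)$.

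It follows that
\begin{equation}\label{small}
\lim_{t\to0}\ \sup_\xi\,\Pb\bigl(\|\xi\|^2\le tL(\xi)\bigr)=0 .
\end{equation}
Indeed, if $\sigma^2/L$ is small we use Chebyshev's inequality, and otherwise we use the one-dimensional bound $\Pb(\|\xi\|\le t\sigma)\le t$. By (\ref{small}) and the inequalities of Markov and Chebyshev,
\begin{equation}\label{ms}
cL(\xi)\le M(\xi)\le CL(\xi),\qquad 0<s(\xi)\le C\sigma(\xi)L^{1/2}(\xi).
\end{equation}

The next lemma adds a remainder to Anderson's inequality. Its proof keeps the Gaussian gain in the Pr\'ekopa--Leindler inequality, a device used by Maurey \cite{mau}.

\begin{lemma}\label{land}
Let $\xi$ be a noise, $h\in E$ and $x,\eps>0$. Let $G$ be an open subset of $\{z:\|z\|<x\}$ such that
$$
\max(\|z+h'\|,\|z-h'\|)\ge x\qquad\text{whenever } z\in G,\ \|h'-h\|\le\eps .
$$
Then
$$
\Pb(\|\xi+h\|<x)\le\Pb(\|\xi\|<x)-\bigl(1-e^{-\eps^2/(2\sigma^2(\xi))}\bigr)\Pb(\xi\in G).
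$$
\end{lemma}

\begin{proof}
First let $\xi=ug$ with $g\in\R^m$. Let $\varphi$ be the density of $g$ and write $\sigma=\sigma(\xi)$. The two sets $A_\pm=\{a:\|ua\pm h\|<x\}$ have equal Gaussian measure. Take $a_\pm\in A_\pm$ and write $a_\pm=a\pm d$. Then $\|ua\pm(h+ud)\|<x$. Hence $\|ua\|<x$. If moreover $ua\in G$, then $\|ud\|>\eps$, so $\|d\|_2>\eps/\sigma$. Therefore
$$
\sqrt{\varphi(a_+)\varphi(a_-)}=\varphi(a)e^{-\|d\|_2^2/2}\le\varphi(a)\Bigl({\bf 1}_{\{\|ua\|<x\}}-\bigl(1-e^{-\eps^2/(2\sigma^2)}\bigr){\bf 1}_{\{ua\in G\}}\Bigr).
$$
The Pr\'ekopa--Leindler inequality for $\varphi{\bf 1}_{A_+}$, $\varphi{\bf 1}_{A_-}$ and the function on the right gives the claim.

In general, apply this to the partial sums of an expansion $\xi=\sum g_iz_i$, for which $\sigma\le\sigma(\xi)$. We can pass to the limit because $G$ and $\{z:\|z+h\|<x\}$ are open and $\Pb(\|\xi\|=x)=0$.
\end{proof}

\subsection{Proof of Theorems of section \ref{s3}}

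\begin{lemma}\label{labs}
Let $\xi$ have full support and let $x_n\to x=x_\alpha(\xi)$.

{\sl i.} If $\liminf_n\Pb(\|\xi+h_n\|<x_n)\ge\gamma$, then $h_n/x$ is absorbed.

{\sl ii.} If $h_n$ is absorbed and $0<t<1$, then $\liminf_n\Pb(\|\xi+txh_n\|<x_n)\ge\gamma$.
\end{lemma}

\begin{proof}
{\sl i.} Suppose not. Then there are $y$ and $\eps>0$ with $\|y\|<x-2\eps$ and $\|y+h_n\|>x+3\eps$ for infinitely many $n$. For such $n$, once $|x_n-x|<\eps$, Lemma \ref{land} applies to $h_n$, $x_n$ and $G=\{z:\|z-y\|<\eps\}$. Since $\Pb(\xi\in G)>0$ and $\Pb(\|\xi\|<x_n)\to\gamma$, we get a contradiction.

{\sl ii.} If $\|y\|<x$, then
$$
\limsup_n\|y+txh_n\|\le(1-t)\|y\|+t\limsup_n\|y+xh_n\|<x .
$$
The claim follows from Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t31}]
Write $x=x_\alpha(\xi)$. By scaling, uniform $\alpha$-consistency fails iff there are $h_n$ with $\|h_n\|>a$ and $\beta_\alpha(\xi,h_n)\to\gamma$. In that case Lemma \ref{labs}.{\sl i} gives $a\le q(E)x$.

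Conversely, let $a<q(E)x$. Passing to a subsequence in the definition of $q(E)$, we find an absorbed sequence $h_n$ and $t<1$ with $\inf_ntx\|h_n\|>a$. It remains to apply Lemma \ref{labs}.{\sl ii}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t32}]
We argue as for almost square spaces \cite{all}. Let $h_n$ be absorbed with $\inf_n\|h_n\|>0$. If $\|y\|<1$, then $\limsup_n\|y\pm h_n/2\|\le(1+\|y\|)/2<1$. By induction we choose $n_1<n_2<\cdots$ such that $\|\sum_{i\le k}\pm h_{n_i}/2\|<1$ for all $k$ and all signs. The series $\sum h_{n_i}$ is thus weakly unconditionally Cauchy but not convergent. By the Bessaga--Pe\l czy\'nski theorem \cite{ak}, $E$ contains a copy of $c_0$.

Conversely, by Sobczyk's theorem \cite{ak}, a copy of $c_0$ in a separable space is complemented. So $E$ is isomorphic to $Z\oplus c_0$ with the norm $\max(\|z\|,\|w\|_\infty)$. In this norm the unit vectors of $c_0$ are absorbed.
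\end{proof}

\subsection{Proof of Theorems of section \ref{s4}}

\begin{proof}[Proof of Theorem \ref{t41}]
Let $F_n$ be alternatives with type II error probabilities $\beta_n$, and put $h_n=\sqrt n(F_n-F_0)\in C_0$. Under $F_n$ we can represent $\sqrt n(\hat F_n-F_0)$ as $U_n\circ F_n+h_n$, where $U_n$ is the uniform empirical process. There are Brownian bridges $b_n$ with $\|U_n-b_n\|_\infty\to0$ in probability \cite{sw}.

If $T(h_n)\to\infty$, then $\beta_n\to0$ by A1. If $T(h_n)$ is bounded, then $F_n\to F_0$ uniformly, by A2 and monotonicity. Hence $T(U_n\circ F_n-b_n)\to0$ in probability, and for some $\delta_n\to0$
\begin{equation}\label{coup}
\Pb(T(b+h_n)<x_n-\delta_n)-\delta_n\le\beta_n\le\Pb(T(b+h_n)<x_n+\delta_n)+\delta_n .
\end{equation}
The case $h_n=0$ shows that $x_n\to x=x_\alpha(b)$. These statements also hold along subsequences.

If uniform $\alpha$-consistency fails, then $\liminf\beta_n\ge\gamma$ along a subsequence of alternatives $F_n\in\Im_n(a)$. Along it $T(h_n)$ is bounded. By (\ref{coup}) and Lemma \ref{labs}.{\sl i}, we get $a\le q(E_T)x$.

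Now let $a<q(E_T)x$. Take an absorbed sequence $f_k$ and $t<1$ with $\inf_ktxT(f_k)>a$. After perturbations tending to zero in $E_T$, we may assume that the $f_k$ are Lipschitz functions in $C_0$. Let $k(n)\to\infty$ so slowly that $F_n=F_0+n^{-1/2}txf_{k(n)}$ is increasing for large $n$. Then $F_n\in\Im_n(a)$. By (\ref{coup}) and Lemma \ref{labs}.{\sl ii}, $\liminf\beta_n\ge\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t42}]
{\sl i.} The space $\mathbb L_p(w\,dt)$ contains no copy of $c_0$, so Theorem \ref{t32} applies.

{\sl ii.} View the elements of $C_0$ as functions on the circle. Suppose $T(h_n)>2a>0$ along a subsequence. We may assume that $h_n(s_n)-h_n(t_n)>2a$, where $s_n\to s$ and $t_n\to t$. Fix a point $v\notin\{s,t\}$. Along a further subsequence, either $h_n(s_n)-h_n(v)>a$ or $h_n(v)-h_n(t_n)>a$. In the first case choose $y\in C_0$ with $T(y)=y(s)-y(v)=1$. In the second choose it with $T(y)=y(v)-y(t)=1$. Then $\limsup T(y+h_n)\ge1+a$, so $h_n$ is not absorbed.

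{\sl iii.} Let $h_n$ be the tent function of height $1/(1+\lambda)$ on $[0,1/n]$. If $T(y)\le1$, then
$$
\limsup_nT(y+h_n)\le\max\bigl(\|y\|_\infty,(1+\lambda)^{-1}\bigr)+\lambda\|y\|_2\le1 .
$$
Thus $q(E_T)\ge1/(1+\lambda)$, which settles the case $\lambda=0$.

Let $\lambda>0$, let $h_n$ be any absorbed sequence and let $T(y)=1$. Then $T(y+h_n)+T(y-h_n)\to2$. Hence $\|y+h_n\|_p+\|y-h_n\|_p\to2\|y\|_p$ both for $p=2$ and for $p=\infty$. For $p=2$ this means that the component of $h_n$ orthogonal to $y$ tends to zero. Using two orthogonal functions $y$, we get $\|h_n\|_2\to0$. For $p=\infty$ it gives $\limsup\|h_n\|_\infty\le\|y\|_\infty$. The infimum of $\|y\|_\infty$ subject to $T(y)=1$ is $1/(1+\lambda)$.
\end{proof}

\subsection{Proof of Theorems of section \ref{s5}}

In Lemmas \ref{lstep}--\ref{lsplit} the norm is $\alpha$-regular, and all Gaussian vectors are centered and finite-dimensional.

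\begin{lemma}\label{lstep}
There is $D\ge1$ such that, for every noise $\xi$ and every Gaussian vector $\eta$ independent of it,
\begin{align}
L(\eta)\le s(\xi)/D\quad&\text{implies}\quad M(\xi+\eta)\le M(\xi)+s(\xi),\label{up}\\
L(\eta)\ge D\,s(\xi)\quad&\text{implies}\quad M(\xi+\eta)\ge M(\xi)+s(\xi).\label{low}
\end{align}
\end{lemma}

\begin{proof}
For $\zeta$ independent of $\xi$ put $\pi(\xi,\zeta)=\Pb(\|\xi+\zeta\|<x_\alpha(\xi))$. Since $M+s=x_\alpha^2$, the conclusions of (\ref{up}) and (\ref{low}) mean that $\pi(\xi,\eta)\ge\gamma/2$ and $\pi(\xi,\eta)\le\gamma/2$ respectively. If the lemma is false, there are therefore $\xi_n,\eta_n$ such that either
\begin{equation}\label{bad}
\frac{L(\eta_n)}{s(\xi_n)}\to0\ \text{ and }\ \pi(\xi_n,\eta_n)<\frac\gamma2,\qquad\text{or}\qquad
\frac{L(\eta_n)}{s(\xi_n)}\to\infty\ \text{ and }\ \pi(\xi_n,\eta_n)>\frac\gamma2 .
\end{equation}
By continuity, (\ref{bad}) persists if we add to $\xi_n$ a sufficiently small multiple of an independent copy of $\eta_n$. So we may assume that $\eta_n$ takes values in the support of $\xi_n$.

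Let $\rho_n$ satisfy R1 and R2 for $\xi_n$. These statements concern arbitrary sequences $h_n$. Hence, for any $\eps_n\to0$, the convergence in R1 is uniform over $\|h\|\le\eps_n\rho_n$, and the convergence in R2 is uniform over $\|h\|\ge\rho_n/\eps_n$. Let $\zeta_n$ be Gaussian, independent of $\xi_n$ and with values in its support. Conditioning on $\zeta_n$ and using Markov's inequality and (\ref{small}), we obtain, along any subsequence,
\begin{equation}\label{rand}
\pi(\xi_n,\zeta_n)\to\gamma\ \text{ if }\ L(\zeta_n)/\rho_n^2\to0,\qquad
\pi(\xi_n,\zeta_n)\to0\ \text{ if }\ L(\zeta_n)/\rho_n^2\to\infty .
\end{equation}

Take $\zeta_n=(s(\xi_n)/M(\xi_n))^{1/2}\xi_n'$, where $\xi_n'$ is an independent copy of $\xi_n$. Then $\xi_n+\zeta_n$ has the law of $x_\alpha(\xi_n)M^{-1/2}(\xi_n)\,\xi_n$, so $\pi(\xi_n,\zeta_n)=\gamma/2$ exactly. By (\ref{rand}) and (\ref{ms}),
$$
\rho_n^2\asymp L(\zeta_n)\asymp s(\xi_n).
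$$
Now (\ref{rand}), applied to $\eta_n$, contradicts (\ref{bad}).
\end{proof}

\begin{lemma}\label{lpyth}
Let $\eta_1,\dots,\eta_J$ be independent Gaussian vectors with sum $\xi$, and put $e=\sigma(\xi)L^{1/2}(\xi)$. Then, with $C$ independent of $J$ and of the vectors,
$$
L(\xi)\le C\sum_{j=1}^JL(\eta_j)+CJe,\qquad \sum_{j=1}^JL(\eta_j)\le CL(\xi)+CJe .
$$
\end{lemma}

\begin{proof}
Fix $j$, and put $\zeta=\eta_1+\dots+\eta_{j-1}$ and $\eta=\eta_j$. It suffices to prove
\begin{equation}\label{incr}
cL(\eta)-Ce\le M(\zeta+\eta)-M(\zeta)\le CL(\eta)+Ce,
\end{equation}
since we can then sum over $j$ and use (\ref{ms}). If $\eta=0$ there is nothing to prove. If $\zeta=0$, then (\ref{incr}) follows from (\ref{ms}).

Otherwise let $M_t$ and $s_t$ be the values of $M$ and $s$ at $\zeta+\sqrt t\,\eta$, $0\le t\le1$. The function $s_t$ is continuous and positive, so it is bounded away from zero. By (\ref{ms}), $s_t\le Ce$. In law, passing from $t$ to $t'>t$ adds an independent vector with $L=(t'-t)L(\eta)$.

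Put $t_0=0$ and $t_{i+1}=t_i+s_{t_i}/(DL(\eta))$, and let $m$ be the first index with $t_{m+1}>1$. By (\ref{up}),
$$
M_1-M_0\le\sum_{i<m}s_{t_i}+s_{t_m}=DL(\eta)\,t_m+s_{t_m}\le DL(\eta)+Ce .
$$
For the lower bound use instead $t_{i+1}=t_i+Ds_{t_i}/L(\eta)$, with $m$ defined in the same way. By (\ref{low}) and the monotonicity of $M_t$,
$$
M_1-M_0\ge\sum_{i<m}s_{t_i}=D^{-1}L(\eta)\,t_{m+1}-s_{t_m}\ge D^{-1}L(\eta)-Ce .
$$
This proves (\ref{incr}).
\end{proof}

Lemma \ref{lpyth} is useful only when $\sigma^2$ is much smaller than $L$. To reach this situation we remove a part of small rank and share it equally among the summands.

\begin{lemma}\label{lsplit}
There are $\theta<1$, $k_0$ and $C$ with the following property. For every $k\ge k_0$ and every linear $u:\R^k\to E$ there are nonnegative diagonal matrices $Q_1,\dots,Q_J$ with sum $I$, each having at most $k^\theta$ nonzero entries, such that
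\begin{equation}\label{split}
C^{-1}L(u)\le\sum_{j=1}^JL(uQ_j^{1/2})\le CL(u).
\end{equation}
\end{lemma}

\begin{proof}
{\it Step 1: finite cotype.} Suppose that $E$ contains a $2$-isomorphic copy of $\ell_\infty^m$ for every $m$. In such a copy of $\ell_\infty^{Jm}$, let $\eta_1,\dots,\eta_J$ be independent standard Gaussian vectors on disjoint blocks of $m$ coordinates. Then $L(\eta_j)\asymp\log m$, $L(\xi)\asymp\log(Jm)$ and $\sigma(\xi)\asymp1$, with absolute constants. Letting $m\to\infty$ in Lemma \ref{lpyth} gives $J\le C$, which is false for large $J$.

By the Maurey--Pisier theorem \cite{mp}, $E$ therefore has finite cotype. Thus for some $\nu\in[2,\infty)$ and all finite families $z_i\in E$,
\begin{equation}\label{cot}
\Bigl(\sum\|z_i\|^\nu\Bigr)^{1/\nu}\le CL^{1/2}\Bigl(\sum g_iz_i\Bigr).
\end{equation}

{\it Step 2: removing a part of small rank.} Put $r=\lceil k^{1/4}\rceil$ and $J=\lceil k^{1/(8\nu)}\rceil$. Choose orthonormal $f_1,\dots,f_r\in\R^k$ successively, each maximizing $\|uf\|$ among unit vectors orthogonal to the previous ones. Let $P$ be the orthogonal projection onto their span, and let $v=u(I-P)$. Then $\|v\|\le\|uf_i\|$ for all $i$. By (\ref{cot}), $\|v\|\le Cr^{-1/\nu}L^{1/2}(u)$. Hence
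\begin{equation}\label{err}
J\|v\|L^{1/2}(v)\le\eps_kL(u),\qquad \eps_k=Ck^{-1/(8\nu)} .
\end{equation}

{\it Step 3: the partition.} Write $Q_j=\operatorname{diag}(a_{1j},\dots,a_{kj})$. Consider the nonnegative arrays $(a_{ij})$ satisfying
$$
\sum_jQ_j=I,\qquad PQ_jP=P/J,\qquad \tr Q_j=k/J\qquad(1\le j\le J).
$$
They form a compact polytope, which contains the array $a_{ij}=1/J$. There are at most $k+J(r^2+1)$ independent equations, so a vertex has at most that many nonzero entries. Fix a vertex.

Each row has a nonzero entry, so at most $J(r^2+1)$ rows have more than one. In each remaining row the nonzero entry equals $1$, and a column contains at most $k/J$ such entries. Thus $Q_j$ has at most $k/J+J(r^2+1)$ nonzero entries. For large $k$ this is at most $k^\theta$, where $\theta=1-1/(9\nu)$.

{\it Step 4: proof of (\ref{split}).} Put $S=\sum_jL(uQ_j^{1/2})$ and $S'=\sum_jL(vQ_j^{1/2})$. The identity $PQ_jP=P/J$ gives
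$$
\sum_jL(uPQ_j^{1/2})=L(uP),\qquad \|Q_j^{1/2}P\|^2=1/J .
$$
The first relation yields
$$
S'\le2S+2L(uP),\qquad S\le2S'+2L(uP).
$$
Since $uP=\sum_juQ_j^{1/2}\,Q_j^{1/2}P$, the second yields
$$
L(uP)\le J\sum_jL(uQ_jP)\le S .
$$

Let $g^{(j)}$ be independent copies of $g$. The sum of the vectors $vQ_j^{1/2}g^{(j)}$ has the law of $vg$. By Lemma \ref{lpyth} and (\ref{err}),
$$
L(v)\le CS'+C\eps_kL(u),\qquad S'\le CL(v)+C\eps_kL(u).
$$
Therefore $L(u)\le2L(uP)+2L(v)\le CS+C\eps_kL(u)$. For large $k$ this gives the left inequality in (\ref{split}). The right one follows because $L(v)$ and $L(uP)$ are both at most $L(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t51}]
Let $\Gamma(k)$ be the least $\Gamma$ such that
\begin{equation}\label{tc}
\Gamma^{-1}\sum_i\|z_i\|^2\le\Eb\Bigl\|\sum_ig_iz_i\Bigr\|^2\le\Gamma\sum_i\|z_i\|^2
\end{equation}
for all families of at most $k$ vectors in $E$. Clearly $\Gamma(k)\le k$.

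Given $z_1,\dots,z_k$ with $k\ge k_0$, apply Lemma \ref{lsplit} to $ug=\sum g_iz_i$. Each vector $uQ_j^{1/2}g=\sum_ia_{ij}^{1/2}g_iz_i$ has at most $k^\theta$ nonzero terms, and $\sum_{i,j}a_{ij}\|z_i\|^2=\sum_i\|z_i\|^2$. Hence
$$
\Gamma(k)\le C\,\Gamma(\lfloor k^\theta\rfloor).
$$
After $O(\log\log k)$ iterations the argument falls below $k_0$. Thus $\Gamma(k)\le C(\log 2k)^C$.

Let $\dim V=k$, and take any finite family $z_i\in V$. We reduce the number of vectors as in \cite{flm}. By Carath\'eodory's theorem, the pair $(\sum z_i\otimes z_i,\sum\|z_i\|^2)$ is a nonnegative combination of at most $k^2+1$ of the pairs $(z_i\otimes z_i,\|z_i\|^2)$. The law of $\sum g_iz_i$ depends only on $\sum z_i\otimes z_i$. So (\ref{tc}) holds for all finite families in $V$ with $\Gamma=\Gamma(k^2+1)$.

Kwapie\'n's theorem \cite{kw,ak} states that a space in which (\ref{tc}) holds for all finite families is within Banach--Mazur distance $C\Gamma$ of a Hilbert space, with an absolute constant $C$. This completes the proof.
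\end{proof}

\begin{proof}[Proof of Theorem \ref{t52}]
If $E$ is isomorphic to a Hilbert space, then so is $\ell_2(E)$, and Theorem \ref{t61} applies.

Conversely, let $\ell_2(E)$ have an equivalent $\alpha$-regular norm. Then the conclusion of Lemma \ref{lpyth} holds, with another constant, for the original norm of $\ell_2(E)$. Given $z_1,\dots,z_J\in E$, take
$$
\eta_j=m^{-1/2}(g_{j1}z_j,\dots,g_{jm}z_j,0,\dots),
$$
where the $g_{jl}$ are independent standard normal variables. Then
$$
L(\eta_j)=\|z_j\|^2,\qquad L(\xi)=\Eb\Bigl\|\sum g_jz_j\Bigr\|^2,\qquad \sigma(\xi)=m^{-1/2}\sigma\Bigl(\sum g_jz_j\Bigr).
$$
Letting $m\to\infty$ gives (\ref{tc}) in $E$ with $\Gamma$ independent of $J$. It remains to apply Kwapie\'n's theorem.
\end{proof}

\subsection{Proof of Theorems of section \ref{s6}}

\begin{proof}[Proof of Theorem \ref{t61}]
Fix $\alpha$, and write $\beta(h)=\beta_\alpha(\xi,h)$ and $\tau=\tau(\xi)$. We prove that, for every $\eps>0$ and with constants independent of $\xi$,
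\begin{align}
\beta(h)&\le\gamma\exp\{-c(\eps)\|h\|/\tau\}&&\text{if }\ \|h\|\ge2\eps\tau,\label{f1}\\
\beta(h)&\ge\gamma\exp\{-C\|h\|/\tau\}&&\text{if }\ \|h\|<c\tau .\label{f2}
\end{align}
Here $c(\eps)>0$. These bounds imply R1--R3.

It suffices to treat finite-dimensional noises. Indeed, by B2 the squared norm is strictly convex, so it takes each value at most twice on a line. Hence $\Pb(\|\xi+h\|=x_\alpha)=0$, and both bounds pass to the limit along partial sums.

So let $\xi=ug$, and normalize so that $\tau=1$. Matrices of rank one in (\ref{tau}) show that $\sigma=\sigma(\xi)\le1$. Put $H(v)=\Pb(\|\xi\|^2<v)$.

{\it Step 1: the fluctuations are bounded above.} Let $f$ be the convolution of $a\mapsto\|ua\|^2$ with the $N(0,t^2I)$ density. This function is smooth, even and convex. By B1, its Hessian $W$ at any point satisfies $\langle Wd,d\rangle\le C\|ud\|^2$ for all $d$. Substituting $d=A^{1/2}g$ and taking expectations, we get $\tr WA\le C$ for every $A$ admitted in (\ref{tau}). Choosing $A$ proportional to $W$ gives $\tr W^2\le C$.

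Since $\Eb\nabla f(g)=0$, two applications of the Gaussian Poincar\'e inequality give
$$
\mathbf{Var}f(g)\le\Eb\|\nabla f(g)\|_2^2\le\Eb\tr W^2(g)\le C .
$$
Letting $t\to0$, we obtain $\mathbf{Var}\|\xi\|^2\le C$. By Chebyshev's inequality, $H(x_\alpha^2+C)\ge(1+\gamma)/2$. Since $\log H$ is concave and $H(x_\alpha^2)=\gamma$, it follows that
\begin{equation}\label{shell}
H(x_\alpha^2-\delta)\le\gamma e^{-c\delta},\qquad\delta>0 .
\end{equation}

{\it Step 2: proof of (\ref{f1}).} Put $\delta(\eps,R)=c\eps^6(R+\eps)^{-4}$, with the constant from B2, and
$$
G(\eps,R)=\{z:\ x_\alpha^2-\delta(\eps,R)<\|z\|^2<x_\alpha^2,\ |z|<R\}.
$$
If $z\in G(\eps,R)$ and $\|h'\|\ge\eps$, then B2 gives $\max\|z\pm h'\|>x_\alpha$. By Lemma \ref{land},
\begin{equation}\label{gain}
\beta(h)\le\gamma-\bigl(1-e^{-\eps^2/(2\sigma^2)}\bigr)\Pb(\xi\in G(\eps,R))\qquad\text{if }\ \|h\|\ge2\eps .
\end{equation}
By (\ref{shell}) and B3,
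$$
\Pb(\xi\in G(\eps,R))\ge\gamma\bigl(1-e^{-c\delta(\eps,R)}\bigr)-CR^{-6}.
$$
As $R\to\infty$, the first term has order $R^{-4}$. So the right side is positive for some $R=R(\eps)$. Since $\sigma\le1$, this proves (\ref{f1}) for $\|h\|=2\eps$. Log-concavity of $\beta$ and $\beta(0)=\gamma$ extend it to larger $h$.

{\it Step 3: the fluctuations are bounded below.} We claim that $s(\xi)\ge c$. Suppose instead that $s=s(\xi)\to0$ along a sequence of noises with $\tau=1$. Using B3, fix $R$ such that $\Pb(|\xi|\ge R)\le\gamma/4$. The set
$$
G_0=\{z:\ x_\alpha^2-s<\|z\|^2<x_\alpha^2,\ |z|<R\}
$$
then has probability at least $\gamma/4$. After passing to a subsequence, one of two cases holds.

Suppose first that $\sigma\ge\sigma_0>0$. Write $\xi=g_1z_1+\xi'$, where $\|z_1\|=\sigma$ and $\xi'$ is independent of $g_1$. By convexity, $\{t:tz_1+\xi'\in G_0\}$ is a union of at most two intervals. Fix $\eps>0$. If one of these intervals contains a segment of length $2\eps$, then B2 at its midpoint gives $s\ge\delta(\eps\sigma_0,R)$. Eventually this is impossible. Hence $\Pb(\xi\in G_0)\le4\eps$, a contradiction for small $\eps$.

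Suppose now that $\sigma\to0$. Let $A$ attain the maximum in (\ref{tau}), and put $\eta=\kappa uA^{1/2}g'$, where $g'$ is an independent copy of $g$ and $\kappa^2=\gamma/32$. Then $L(\eta)=\kappa^2$. By (\ref{small}), there is a fixed $\eps>0$ with $\Pb(\|\eta\|\ge2\eps)\ge1/2$. Eventually $G_0\subset G(\eps,R)$, and (\ref{gain}) gives $\beta(h)\le\gamma-\gamma/8$ for all $\|h\|\ge2\eps$. Thus
$$
\Pb(\|\xi+\eta\|<x_\alpha)\le\gamma-\gamma/16 .
$$
On the other hand, $\xi+\eta$ is the image under $u$ of a vector with law $N(0,I+\kappa^2A)$. The Kullback--Leibler divergence of this law from $N(0,I)$ is at most $\kappa^4\tr A^2/4$. By Pinsker's inequality the last probability is at least $\gamma-\kappa^2=\gamma-\gamma/32$. This contradiction proves the claim.

{\it Step 4: proof of (\ref{f2}).} By B1, $\min\|\xi\pm h\|^2\le\|\xi\|^2+C\|h\|^2$. Hence $2\beta(h)\ge H(x_\alpha^2-C\|h\|^2)$. By Step 3, there is $c>0$ such that $\beta(h)\ge\gamma/4$ whenever $\|h\|=c$. Log-concavity gives $\beta(th)\ge\gamma4^{-t}$ for $0\le t\le1$, which is (\ref{f2}).
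\end{proof}

\begin{proof}[Proof of Theorem \ref{t62}]
The minimum defining $N_t$ is attained, by weak compactness. The function $N_t^{1/2}$ is a norm, and
\begin{equation}\label{nt}
\tfrac12\|z\|_6^2\le N_t(z)\le\min\bigl(\|z\|_2^2,\ t\|z\|_6^2\bigr).
\end{equation}
The space $E_\lambda$ is the diagonal of a weighted $\ell_2$-sum of renormings of $\ell_6$. So it is a separable Banach space, and $\|z\|_6\le2\|z\|$. Define $\Delta_t$ from $N_t$ in the same way as $\Delta$ is defined from $\|\cdot\|^2$.

We use the smoothness inequality and Clarkson's inequality in $\ell_6$ (see \cite{bcl}):
\begin{align}
\tfrac12\bigl(\|w+w'\|_6^2+\|w-w'\|_6^2\bigr)&\le\|w\|_6^2+5\|w'\|_6^2,\label{sm}\\
\tfrac12\bigl(\|w+w'\|_6^6+\|w-w'\|_6^6\bigr)&\ge\|w\|_6^6+\|w'\|_6^6.\label{cl}
\end{align}

{\it Proof of B1.} Take optimal decompositions $z=y+w$ and $h=y'+w'$ for $N_t$, and use $z\pm h=(y\pm y')+(w\pm w')$. The parallelogram law and (\ref{sm}) give $\Delta_t(z,h)\le5N_t(h)$. Summing, we get $\Delta(z,h)\le5\|h\|^2$.

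{\it Proof of B2.} We first show that, if $\|w\pm w'\|_6\le R$, then
\begin{equation}\label{conv}
\delta:=\tfrac12\bigl(\|w+w'\|_6^2+\|w-w'\|_6^2\bigr)-\|w\|_6^2\ \ge\ \frac{\|w'\|_6^6}{15R^4}.
\end{equation}
Put $a_\pm=\|w\pm w'\|_6$ and write $a_\pm^2=m\pm d$. Since $\|w\|_6\le(a_++a_-)/2$, we have $(a_+-a_-)^2\le4\delta$, and so $d^2\le4R^2\delta$. Also $m\le R^2$ and $\|w\|_6^2=m-\delta$. By (\ref{cl}),
$$
\|w'\|_6^6\le m^3+3md^2-(m-\delta)^3\le12R^4\delta+3R^4\delta .
$$
This is (\ref{conv}).

Now put $R=\|z\|_6+2\|h\|$. Take optimal decompositions of $z+h$ and $z-h$ for $N_{t^3}$, and write them as $z\pm h=(y\pm y')+(w\pm w')$. Then $z=y+w$ and $h=y'+w'$. By (\ref{nt}), $\|w\pm w'\|_6\le\|z\pm h\|_6\le R$. Hence (\ref{conv}) gives
$$
\Delta_{t^3}(z,h)\ge\|y'\|_2^2+\frac{(t\|w'\|_6^2)^3}{15R^4}.
$$
For $v\ge0$ and $0<\eps\le1$ we have $v^3R^{-4}\ge\eps^2v-\eps^3R^2$, as one sees by comparing $v$ with $\eps R^2$. Therefore
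$$
15\,\Delta_{t^3}(z,h)\ge\eps^2N_t(h)-\eps^3R^2 .
$$
We take $t=t_j$, multiply by $(1-\omega)\omega^{j+1}$ and sum over $j\ge0$. Since $t_j^3=t_{j+1}$ and $\Delta_{t_0}\ge0$,
$$
15\,\Delta(z,h)\ge\omega\bigl(\eps^2\|h\|^2-\eps^3R^2\bigr).
$$
The choice $\eps=\|h\|^2/(2R^2)$ gives $\Delta(z,h)\ge\omega\|h\|^6/(120R^4)$. This proves B2.

{\it Proof of B3.} Let $\mathcal I$ be a set of $k$ indices. If $z=y+w$, then $(\sum_{i\in \mathcal I}z_i^2)^{1/2}\le\|y\|_2+k^{1/3}\|w\|_6$. So $\sum_{i\in \mathcal I}z_i^2\le2N_t(z)$ for $t\ge k$. The terms of (\ref{norm}) with $t_j\ge k$ have total weight at least $c(\log2k)^{-2\lambda}$. Hence
\begin{equation}\label{lower}
\|z\|^2\ge c(\log2k)^{-2\lambda}\sum_{i\in \mathcal I}z_i^2 .
\end{equation}

Let $\xi=ug$ have coordinates $\langle u_i,g\rangle$, and let $v_1\ge v_2\ge\cdots$ be the decreasing rearrangement of the lengths $\|u_i\|_2$. Let $\Pi$ be the orthogonal projection onto the span of the $k$ longest vectors $u_i$. The matrix $A=k^{-1/2}\Pi$ is admitted in (\ref{tau}). The corresponding $k$ coordinates of $uA^{1/2}g$ have variances at least $k^{-1/2}v_k^2$. By (\ref{lower}),
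$$
\tau^2(\xi)\ge c(\log2k)^{-2\lambda}k^{1/2}v_k^2 .
$$
Consequently
$$
\Eb\|\xi\|_6^6=15\sum_kv_k^6\le C\tau^6(\xi)\sum_kk^{-3/2}(\log2k)^{6\lambda}\le C\tau^6(\xi).
$$

{\it Distance from Euclidean space.} Let $k\ge2$, and let $z=\sum_{i\le k}\pm e_i$, where the $e_i$ are the unit vectors. By (\ref{nt}), $N_t(z)\le k^{2/3}$ for $t\le k^{1/3}$, and $N_t(z)\le k$ for all $t$. The terms of (\ref{norm}) with $t_j>k^{1/3}$ have total weight at most $C(\log k)^{-2\lambda}$. Thus $\|z\|^2\le Ck(\log k)^{-2\lambda}$ for every choice of signs, while $\|e_i\|^2\ge1/2$. Averaging over the signs and using the parallelogram law in $\ell_2^k$, we obtain
$$
k/2\le d^2(V_k,\ell_2^k)\,Ck(\log k)^{-2\lambda}.
$$
This is the required bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{all} Abrahamsen, T.A., Langemets, J. and Lima, V. (2016). Almost square Banach spaces. {\it J. Math. Anal. Appl.} {\bf 434} 1549--1565.

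\bibitem{ak} Albiac, F. and Kalton, N.J. (2006). {\it Topics in Banach Space Theory.} Springer, New York.

\bibitem{an} Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\it Proc. Amer. Math. Soc.} {\bf 6} 170--176.

\bibitem{bcl} Ball, K., Carlen, E.A. and Lieb, E.H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. {\it Invent. Math.} {\bf 115} 463--482.

\bibitem{blr} Becerra Guerrero, J., L\'opez-P\'erez, G. and Rueda Zoca, A. (2016). Some results on almost square Banach spaces. {\it J. Math. Anal. Appl.} {\bf 438} 1030--1040.

\bibitem{bo} Bogachev, V.I. (1998). {\it Gaussian Measures.} Amer. Math. Soc., Providence.

\bibitem{er18} Ermakov, M. (2018). On consistency of nonparametric tests. arXiv:1807.09076.

\bibitem{er20a} Ermakov, M. (2020). On uniform consistency of nonparametric tests I. arXiv:2003.05619.

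\bibitem{er20b} Ermakov, M. (2020). On uniform consistency of nonparametric tests II. arXiv:2004.07039.

\bibitem{eo} Evans, W.D. and Opic, B. (2000). Real interpolation with logarithmic functors and reiteration. {\it Canad. J. Math.} {\bf 52} 920--960.

\bibitem{flm} Figiel, T., Lindenstrauss, J. and Milman, V.D. (1977). The dimension of almost spherical sections of convex bodies. {\it Acta Math.} {\bf 139} 53--94.

\bibitem{gnsu} G\"otze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. {\it Bernoulli} {\bf 25} 2538--2563.

\bibitem{kp} Kock, A.B. and Preinerstorfer, D. (2023). Consistency of $p$-norm based tests in high dimensions: characterization, monotonicity, domination. {\it Bernoulli} {\bf 29}. arXiv:2103.11201.

\bibitem{kw} Kwapie\'n, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. {\it Studia Math.} {\bf 44} 583--595.

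\bibitem{lrz} Lewandowski, M., Ryznar, M. and \.Zak, T. (1995). Anderson inequality is strict for Gaussian and stable measures. {\it Proc. Amer. Math. Soc.} {\bf 123} 3875--3880.

\bibitem{ma} Massey, F.J. (1950). A note on the power of a non-parametric test. {\it Ann. Math. Statist.} {\bf 21} 440--443.

\bibitem{mau} Maurey, B. (1991). Some deviation inequalities. {\it Geom. Funct. Anal.} {\bf 1} 188--197.

\bibitem{mp} Maurey, B. and Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. {\it Studia Math.} {\bf 58} 45--90.

\bibitem{osz} Oja, E., Saealle, N. and Zolk, I. (2020). Quantitative versions of almost squareness and diameter 2 properties. {\it Acta Comment. Univ. Tartu. Math.} {\bf 24} 131--145.

\bibitem{sw} Shorack, G.R. and Wellner, J.A. (1986). {\it Empirical Processes with Applications to Statistics.} Wiley, New York.

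\end{thebibliography}
\end{document}
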